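# Late to Come, Quick to Go: Data-Deletion without Mixing in Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy gradient descent deletes a record by continuing to train without it. For bounded non-convex losses, the existing certificate for this procedure waits until the dynamics mix. This takes time proportional to $B$, where $\log B$ is of the order of the range of the loss divided by the noise variance. We show that a record inserted by an edit request can be forgotten long before mixing. Suppose a record joins an otherwise unchanged database after training time $a$, stays for time $s$, and the model is released time $t$ after its deletion. Then its privacy loss is multiplied by essentially $s\sqrt{\log B}/\min\{a,t\}$ or less. This holds for every record and every bounded, smooth, Lipschitz loss, with a polynomially small step size. The factor is optimal for $t\ge a$, and that much information can survive for time $B^{\Omega(1)}$. For arbitrary non-adaptive edit streams, we bound the leakage by the free energy dissipated just before the record arrived. Over windows of $O(n/\log B)$ edits to a database of size $n$, and on average over arrival times, this recovers the convex rate up to logarithmic factors.

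## 1 Introduction

A service that trains a model on its users' data gains and loses users while the model is in use. The right to be forgotten obliges it to remove the influence of those who leave. Machine unlearning aims to do so for less than the cost of retraining [16, 22]. Chourasia and Shah [12] argue that the curator should keep no secret state, and that its output should be indistinguishable from *some* random variable independent of the deleted record. They meet both requirements by running noisy gradient descent (Noisy-GD) on whatever the database currently contains.

Under convexity this curator is efficient, and the privacy of its last iterate is well understood [1, 7, 12, 15]. Without convexity, the certificate of [12] needs training time $\Omega(B/\lambda)$ per request. Here $\lambda$ is the regularization constant, $\sigma^2$ is the noise variance, and the loss is bounded by $\sigma^2\log(B)/4$. A loss with values in $[-1,1]$ has $B=e^{4/\sigma^2}$. Later analyses rely on a log-Sobolev inequality [11] or a bounded domain [3, 10], and their forgetting times can also be exponential. Other non-convex certificates change the algorithm, by rewinding to a stored checkpoint [21] or by fine-tuning with clipping and separately calibrated noise [18].

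*Does the time needed to forget a record depend on when it came and how long it stayed?* The framework of [12] invites this question. Its edits are replacements, so every request inserts records into a model that is already trained. Yet its deletion guarantee is phrased for records of the initial database. The guarantee also leaves the reference distribution free, so nothing in it requires mixing.

*Can a worst-case record be forgotten quickly on a worst-case landscape?* The available evidence suggests not. For convex losses, a stay of length $s$ fades like $s/t$ [15]. A non-convex loss can make the last iterate as revealing as the whole trajectory [2], and can preserve the effect of a record that is no longer used [9, 17]. If a record tips the model into one of two deep wells, further training does not undo the choice.

We show that the answer to both questions is yes. To preserve a record in this way, the dynamics must choose a well while the record is present, and reversible dynamics cannot time that choice precisely. Call the training time $a$ before a record's arrival the *age* of the model. Our results are as follows.

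**(1.)** If nothing else is edited, the privacy loss of a visiting record is multiplied by at most $O(\delta^{1-\gamma})$, for any fixed $\gamma>0$, where $\delta=s\sqrt{\log B}/\min\{a,t\}$. For the squared membership inference advantage the factor is $O(\delta)$. Dimension and smoothness affect only the step size. For these records, the dependence of the deletion time on $B$ falls from linear to $\sqrt{\log B}$.

**(2.)** For $t\ge a$, the advantage bound is tight up to a constant, already in two dimensions. The remaining information can persist for time $B^{\Omega(1)}$. Thus a polynomial amount of training after deletion cannot make up for a lack of training before insertion.

**(3.)** When other records are edited too, the factor is controlled by the free energy dissipated just before the record arrived. In any steady edit stream, this gives the convex rate up to logarithms, on average over arrival times and over windows of $O(n/\log B)$ edits.

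To our knowledge, these are the first polynomial forgetting rates for worst-case records under unmodified Noisy-GD on general bounded non-convex losses.

The phenomenon is a worst-case, finite-size counterpart of the *weak long-term memory* scenario in the physics of glasses [8]. Cugliandolo, Dean and Kurchan [13] bound violations of the fluctuation-dissipation theorem by entropy production, for given observables. We need a bound that holds for all tests at once. That small dissipation can substitute for mixing is the theme of [5, 20], and we use this idea in (3.). The main tool for (1.) is the analyticity theorem of Liskevich and Perelmuter [19]. The construction in (2.) uses the trade-off between timing precision and dissipation known from thermodynamic uncertainty relations [6].

## 2 Preliminaries

### 2.1 Indistinguishability

We write $\mathrm{TV}$ for total variation distance, which is the best advantage of a membership inference test. For $q>1$, the Rényi divergence is
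$$\mathrm R_q(\nu\|\nu')=\frac1{q-1}\log\mathbb E_{\nu'}\big[(d\nu/d\nu')^q\big].$$
We write $\bar{\mathrm R}_q(\nu,\nu')$ for the larger of the two directions. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

### 2.2 Noisy Gradient Descent under Edit Requests

We use the non-convex setting of [12]. A database $D$ of $n$ records defines the objective
$$\mathcal L_D(\theta)=\frac1n\sum_{x\in D}\ell(\theta;x)+\frac\lambda2\|\theta\|^2,\qquad\theta\in\mathbb R^d .$$
Each $\ell(\cdot;x)$ is $L$-Lipschitz and $\beta$-smooth, and $|\ell|\le\sigma^2\log(B)/4$ with $B\ge e$.

We measure time as the step size $\eta$ times the number of iterations. Edit requests replace records at multiples of $\eta$. They are non-adaptive, that is, fixed in advance. Let $D(u)$ be the database at time $u$. The curator draws $\Theta_0\sim\mathcal N(0,\frac{\sigma^2}\lambda\mathbb I_d)$ and iterates
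$$\Theta_{u+\eta}=\Theta_u-\eta\nabla\mathcal L_{D(u)}(\Theta_u)+\mathcal N(0,2\eta\sigma^2\mathbb I_d).$$
The corresponding Langevin diffusion has the same initial law and solves
$$dX_u=-\nabla\mathcal L_{D(u)}(X_u)\,du+\sqrt2\,\sigma\,dW_u. \tag{1}$$
Let $(\mathcal F_u)$ be its filtration, $\mu_u$ the law of $X_u$, and $\pi_u\propto e^{-\mathcal L_{D(u)}/\sigma^2}$ the Gibbs distribution. We always assume $\eta\le\min\{1/\lambda,\sigma^2/L^2\}$. Lemma A.1 then gives
$$\mathrm{TV}(\Theta_T,X_T)\le\zeta:=(\beta+\lambda)\sqrt{3d\eta T}. \tag{2}$$

## 3 Young Models Can Fail to Forget

**Threat model.** As in [12], the adversary knows all other records and all other requests. It sees the models released from some time $T$ onward, and none before. Its target is a record that was inserted and deleted before $T$.

**Definition 3.1 (Visit).** Two runs form an *$(a,s,t)$-visit* if their databases agree outside the time interval $[a,a+s)$ and differ in at most one slot inside it. The release time is $T=a+s+t$. We call one run the *base run* and mark the other with a prime. The visit is *quiet* if the base database is constant on $[0,T]$.

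In applications, one run is the actual one and the other holds a fixed placeholder instead of the target. Either may serve as the base run. In a quiet visit, the target is written into a slot and the slot's previous content is later restored.

The placeholder run never sees the target. So $\bar{\mathrm R}_q(\Theta_T,\Theta'_T)\le\varepsilon_{\rm dd}$ gives the data-deletion inequality of [12, Definition 4.1] for an inserted record. Later releases are a post-processing of the model at time $T$, so the same bound covers them jointly.

Composition over the stay gives the baseline
$$\bar{\mathrm R}_q(\Theta_T,\Theta_T')\le\varepsilon_{\rm dp}:=q\rho,\qquad\text{where}\quad\rho:=\frac{sL^2}{n^2\sigma^2},$$
and hence an advantage of $O(\sqrt\rho)$. Deletion should improve on this baseline.

**An obstruction from age.** Our first theorem limits the possible improvement, even after exponentially long training.

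**Theorem 3.1 (Lower bound).** There are constants $c,\rho_0,B_0>0$ such that the following holds with $d=2$ and $\lambda=\sigma=1$. For every $B\ge B_0$ there is a loss as in Section 2.2, with $L$ and $\beta$ polynomial in $\log B$, that has this property. For every $n$ and every $s\le1/\sqrt{\log B}$ with $\rho\le\rho_0$, some quiet visit of length $s$ with $a\in[\frac12,1]$ satisfies
$$\mathrm{TV}(X_T,X_T')\ \ge\ c\sqrt{\rho\cdot\frac{s\sqrt{\log B}}{a}}\qquad\text{for all }T\in[a+s,\,B^c].$$

By Pinsker's inequality, the Rényi divergence is then $\Omega(\rho s\sqrt{\log B}/a)$. By (2), the same holds for Noisy-GD with small enough steps. Multiplying the objective and $\sigma^2$ by a common factor rescales time, so $a\approx1$ is only a choice of unit. When $a\approx s\sqrt{\log B}$, deletion gains at most a constant factor over the baseline.

In the construction, one coordinate slides down a slope and acts as a clock with precision $a/\sqrt{\log B}$. When it passes a mark, a barrier freezes the sign of the other coordinate.

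## 4 Certifying Deletion through Retention

We reduce deletion to a quantity that depends only on the base run. It measures how much of the final outcome is decided during the visit.

**Definition 4.1 (Retention).** For a measurable test $g:\mathbb R^d\to[-1,1]$, let $M_u=\mathbb E[g(X_T)\mid\mathcal F_u]$ in the base run. Define
$$\mathrm{Ret}(g)=\mathbb E\big[(M_{a+s}-M_a)^2\big],\qquad\mathrm{Ret}=\sup_g\mathrm{Ret}(g),\qquad v(g)=\mathbb E[g(X_T)^2].$$

**Theorem 4.1 (Retention is sound).** Every visit and every test $g$ satisfy
$$|\mathbb E g(X_T')-\mathbb Eg(X_T)|\le\sqrt{(e^{2\rho}-1)\,\mathrm{Ret}(g)}.$$
Consequently, $\mathrm{TV}(\Theta_T,\Theta_T')\le\frac12\sqrt{(e^{2\rho}-1)\,\mathrm{Ret}}+2\zeta$.

For one fixed test, the retentions of disjoint intervals sum to at most 1. This does not certify deletion, because the adversary chooses its test knowing the interval.

### 4.1 Link to Rényi Data-Deletion

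**Theorem 4.2 (From retention to data-deletion).** Let $\rho\le1$, $0<\delta\le1$, $\zeta\le\delta\sqrt\rho$, $0<\gamma<\frac12$ and $A\ge1$. There is $C=C(q,\gamma,A)$ such that

**(1.)** if $\mathrm{Ret}\le A\delta$, then $\bar{\mathrm R}_q(\Theta_T,\Theta_T')\le C\varepsilon_{\rm dp}\,\delta^{1/2-\gamma}$;

**(2.)** if $\mathrm{Ret}(g)\le A\delta\,v(g)\log(e/v(g))$ for all tests $g$, then $\bar{\mathrm R}_q(\Theta_T,\Theta_T')\le C\varepsilon_{\rm dp}\,\delta^{1-\gamma}$.

## 5 Deletion of Inserted Records Using Noisy Gradient Descent

### 5.1 Deletion under Quiet Visits

**Theorem 5.1 (Age, stay, and deletion trade-offs).** Consider a quiet $(a,s,t)$-visit, and let
$$\delta=\frac{s\sqrt{\log B}}{\min\{a,t\}}.$$
Then

**(1.)** $\mathrm{Ret}\le9\delta$, and $\mathrm{Ret}(g)\le C\delta\,v(g)\log(e/v(g))$ for every test $g$;

**(2.)** $\mathrm{TV}(\Theta_T,\Theta_T')\le\frac32\sqrt{(e^{2\rho}-1)\,\delta}+2\zeta$;

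**(3.)** if $\rho\le1$, $\delta\le1$ and $\eta\le\dfrac{\rho\delta^2}{3dT(\beta+\lambda)^2}$, then for every $\gamma\in(0,\frac12)$,
$$\bar{\mathrm R}_q(\Theta_T,\Theta_T')\le C_{q,\gamma}\,\varepsilon_{\rm dp}\,\delta^{1-\gamma}.$$

For $t\ge a$, Theorem 3.1 matches (2.) up to a constant and the discretization term. It matches (3.) up to the factor $C_{q,\gamma}\delta^{-\gamma}$.

To reach a deletion budget $\varepsilon_{\rm dd}\le\varepsilon_{\rm dp}$, it suffices that
$$\min\{a,t\}\ge C_{q,\gamma}\,s\sqrt{\log B}\,\big(\varepsilon_{\rm dp}/\varepsilon_{\rm dd}\big)^{1/(1-\gamma)}.$$
Deletion then takes $t/\eta$ iterations, which is polynomial in $\log B$ and the other parameters. This is a fraction $t/a$ of the cost of repeating the training. Table 1 compares the required training times.

| Analysis | Loss | Records covered | Training time after deletion |
|---|---|---|---|
| Feldman et al. [15] | convex | any stay of length $s$ | $sR$ |
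| Chourasia and Shah [12] | convex, regularized | all | $O(\lambda^{-1}\log R)$ |
| Chourasia and Shah [12] | bounded, non-convex | all | $\Omega(B/\lambda)$ |
| Chien et al. [11] | non-convex | all | governed by a log-Sobolev constant |
| Theorem 5.1 | bounded, non-convex | quiet visits with $a\ge t$ | $s\sqrt{\log B}\,R^{1+o(1)}$ |

*Table 1: Time that each certificate requires to reduce the privacy loss by a factor $R=\varepsilon_{\rm dp}/\varepsilon_{\rm dd}$.*

A curator who had stored the model at time $a$ could undo a quiet visit by restoring it. Theorem 5.1 shows that the stateless curator achieves nearly the same privacy without anticipating the deletion. When other edits are interleaved, restoring a checkpoint would undo those edits as well. We treat this case next.

### 5.2 Deletion under Arbitrary Edit Streams

Let $I_u=\int\|\nabla\log(d\mu_u/d\pi_u)\|^2d\mu_u$ in the base run. Between edits, the free energy $\mathrm{KL}(\mu_u\|\pi_u)$ decreases at rate $\sigma^2I_u$. The *dissipation before arrival* is
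$$\Sigma=\sigma^2\int_{a-s}^aI_u\,du .$$

**Theorem 5.2 (Retention requires dissipation).** Let $a\ge s$ and $s\le w\le s+t$. Suppose the base run has at most $n/\log B$ record replacements during $[a-s,a+w]$. Edits at other times are unrestricted. Then
$$\mathrm{Ret}\le C\Big(\frac sw+\Sigma\log^2\frac{2w}s\Big).$$

The first term is the convex rate of [15]. The second can be bounded without any knowledge of the landscape.

**Corollary 5.3.**

**(1.)** *Old models.* Suppose the base run has no edit before time $a\ge2s$, and at most $n/\log B$ replacements during $[a,T]$. If $t\ge s$, then
$$\mathrm{Ret}\le C\Big(\frac st+\frac{s\log^{3/2}B}{a}\log^2\frac{2t}s\Big).$$

**(2.)** *Steady streams.* Suppose request $j$ arrives at time $u_j=u_1+(j-1)\tau$ and replaces $r$ records, where $\tau>0$ is arbitrary. Let $1\le k<N\le n/(2r\log B)$ be integers. Let $\mathrm{Ret}_j$ be the retention of the actual run for $a=u_j$, $s=k\tau$ and $T=u_j+N\tau$. Then for every integer $J\ge n/r$,
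$$\frac1J\sum_{j=k+1}^{k+J}\mathrm{Ret}_j\le C\,\frac kN\log^2\frac{2N}k .$$

Part (1.) shows that a sufficiently old model forgets at the convex rate, with no dependence on $B$ in the leading term.

Part (2.) concerns the online curator of [12], with any fixed number of iterations per request. Through Theorems 4.1 and 4.2(1.), $\mathrm{Ret}_j$ bounds the leakage of every record that is inserted by request $j$ and overwritten within $k$ requests. The loss, the stream, the record and the test are all worst-case. Only the arrival time is averaged.

## 6 Conclusions

On a non-convex landscape, the time Noisy-GD needs to forget a visiting record is governed by the length of the stay, provided the model is old enough. For quiet visits, the age at which forgetting sets in is $\Theta(s\sqrt{\log B})$ in the worst case.

The guarantees have limits. They do not cover records present from initialization. They assume non-adaptive requests and a small step size. They make no claim about global excess risk, which [12] derives from mixing. We do not know whether the average in Corollary 5.3(2.) can be replaced by a comparable bound for every arrival time, or whether the loss of $\gamma$ in the Rényi exponent is necessary.

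## References

[1] J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. NeurIPS 2022.

[2] M. S. M. S. Annamalai. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. AISec 2024.

[3] S. Asoodeh, M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. Preprint, 2023.

[4] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[5] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT 2022.

[6] A. Barato, U. Seifert. Thermodynamic uncertainty relation for biomolecular processes. Phys. Rev. Lett. 114, 2015.

[7] H. Benarroch, J. Atif, O. Cappé. Counterfactual certification for sequential unlearning with long-run performance guarantees. arXiv:2610.17993.

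[8] J.-P. Bouchaud, L. Cugliandolo, J. Kurchan, M. Mézard. Out of equilibrium dynamics in spin-glasses and other glassy systems. arXiv:cond-mat/9702070.

[9] T. Cebere, A. Bellet, N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. ICLR 2025.

[10] E. Chien, P. Li. Convergent privacy loss of noisy-SGD without convexity and smoothness. ICLR 2025.

[11] E. Chien, H. Wang, Z. Chen, P. Li. Langevin unlearning: a new perspective of noisy gradient descent for machine unlearning. NeurIPS 2024.

[12] R. Chourasia, N. Shah. Forget unlearning: towards true data-deletion in machine learning. arXiv:2210.08911.

[13] L. Cugliandolo, D. Dean, J. Kurchan. Fluctuation-dissipation theorems and entropy production in relaxational systems. arXiv:cond-mat/9705002.

[14] A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. J. R. Stat. Soc. B 79, 2017.

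[15] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. FOCS 2018.

[16] A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: data deletion in machine learning. NeurIPS 2019.

[17] M. Jagielski et al. Measuring forgetting of memorized training examples. ICLR 2023.

[18] A. Koloskova, Y. Allouah, A. Jha, R. Guerraoui, S. Koyejo. Certified unlearning for neural networks. ICML 2025.

[19] V. Liskevich, M. Perelmuter. Analyticity of submarkovian semigroups. Proc. Amer. Math. Soc. 123, 1995.

[20] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. FOCS 2024.

[21] S. Mu, D. Klabjan. Rewind-to-delete: certified machine unlearning for nonconvex functions. Preprint, 2024.

[22] S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: gradient-based methods for machine unlearning. ALT 2021.

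# Appendix

## A Langevin Diffusion and Its Properties

### A.1 Discretization and Change of Measure

**Lemma A.1.** Inequality (2) holds.

*Proof.* We follow the Girsanov argument of [14]. By variation of constants, $X_u$ is within distance $L/\lambda$ of a stationary Ornstein–Uhlenbeck process with covariance $\frac{\sigma^2}\lambda\mathbb I_d$. Hence $\mathbb E\|\nabla\mathcal L_{D(u)}(X_u)\|^2\le8L^2+2\lambda d\sigma^2$. For $\underline u=\eta\lfloor u/\eta\rfloor$, this gives
$$\mathbb E\|X_u-X_{\underline u}\|^2\le2\eta^2(8L^2+2\lambda d\sigma^2)+4\eta d\sigma^2\le24\eta d\sigma^2 .$$
Noisy-GD is (1) with the drift evaluated at time $\underline u$. Therefore
$$\mathrm{KL}(X_T\|\Theta_T)\le\frac{(\beta+\lambda)^2}{4\sigma^2}\int_0^T\mathbb E\|X_u-X_{\underline u}\|^2du\le6(\beta+\lambda)^2d\eta T,$$
and Pinsker's inequality gives (2). ∎

Adding a bounded adapted drift $b_u$ multiplies the path law by
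$$Z=\exp\Big(\int\frac{b_u\cdot dW_u}{\sqrt2\sigma}-\int\frac{\|b_u\|^2}{4\sigma^2}du\Big).$$
In a visit, $\|b_u\|\le2L/n$ on $[a,a+s)$ and $b_u=0$ elsewhere. So $Z$ is $\mathcal F_{a+s}$-measurable, $\mathbb E[Z\mid\mathcal F_a]=1$, and the stochastic integral has quadratic variation at most $2\rho$. It follows that
$$\mathbb EZ^k\le e^{k(k-1)\rho}\quad(k\notin(0,1)),\qquad\|Z-1\|_k\le C_k\sqrt\rho\quad(k\ge2,\ \rho\le1). \tag{3}$$
The second bound uses the Burkholder–Davis–Gundy and Doob inequalities. The same statements hold for the two Noisy-GD runs, with drifts evaluated at $\underline u$.

### A.2 Gibbs Distributions and Semigroups

Dividing the objective by $\sigma^2$ and multiplying time by $\sigma^2$ preserves $B$, $\rho$, $\Sigma$ and all ratios of times. From now on we take $\sigma=1$.

Let $h_u=d\mu_u/d\pi_u$. The bound on $\ell$ gives $B^{-1/2}\le h_0\le B^{1/2}$. One replacement changes the objective by at most $\log(B)/(2n)$ at each point. It therefore multiplies the Gibbs density by a factor in $[B^{-1/n},B^{1/n}]$.

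We use the following standard facts [4]. Between edits, the diffusion has a Markov semigroup $(P_t)$ that is self-adjoint on $L^2(\pi)$. The density $h_u$ evolves by $P_t$, which preserves its upper and lower bounds. The energy $\int\|\nabla P_tf\|^2d\pi$ is non-increasing in $t$. Finally, $\frac d{du}\mathrm{KL}(\mu_u\|\pi)=-I_u$.

The free energy starts at most $\frac12\log B$, rises by at most $\log(B)/n$ per replacement, and is non-negative. So if $K$ replacements occur before time $U$, then
$$\int_0^UI_u\,du\le\Big(\frac12+\frac Kn\Big)\log B. \tag{4}$$

**Theorem A.2 (Liskevich and Perelmuter [19]).** Let $(P_t)$ be a symmetric Markov semigroup on $L^2(\pi)$, and let $1<p<\infty$. Then it extends to an analytic semigroup of contractions of complex $L^p(\pi)$ on the sector
$$|p-2|\,|\mathrm{Im}\,z|<2\sqrt{p-1}\,\mathrm{Re}\,z .$$

The sector is the same for $p$ and its conjugate exponent $p'$. For $p\ge2$, it contains the set $\{|\mathrm{Im}\,z|<2\,\mathrm{Re}\,z/\sqrt p\}$.

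## B Proofs for Section 3

*Proof of Theorem 3.1.* The last step uses Theorem 5.1(1.), whose proof is independent of this section. Let $\kappa\in(0,\frac12)$ be a small constant and $m$ a large parameter. Call a quantity *negligible* if its $\limsup$ as $m\to\infty$ tends to $0$ as $\kappa\to0$.

**Step 1: The loss.** Fix smooth functions $\phi,\chi:\mathbb R\to[0,1]$. The function $\phi$ is even, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. The function $\chi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Write $\theta=(z,y)$ and $z_*=m(1-e^{-1})$. Define two records by
$$\ell(\theta;x_0)=\phi\Big(\frac z{2m}\Big)\phi\Big(\frac y{\sqrt m}\Big)\Big[-mz+\frac{m-1}2y^2+m^2\chi\Big(\frac{z-z_*}\kappa\Big)\phi\Big(\frac{\sqrt m\,y}\kappa\Big)\Big],$$
$$\ell(\theta;x_1)=\ell(\theta;x_0)-m^2\int_0^{\sqrt m\,y}\phi(\kappa r)\,dr .$$
Both losses are bounded by $9m^2/\kappa$, are $L$-Lipschitz with $L=C_\kappa m^{5/2}$, and have smoothness polynomial in $m$. We set $\log B=C_1m^2$, with $C_1\ge36/\kappa$ a constant fixed below.

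The base database consists of $n$ copies of $x_0$. On the box $|z|\le2m$, $|y|\le\sqrt m$, its objective is $\frac12(z-m)^2+\frac m2y^2$ plus the barrier term $m^2\chi\phi$, up to a constant. Let $T=e^{c_1m^2}$ for a small absolute constant $c_1$. By data processing, it suffices to prove the bound at this $T$.

**Step 2: A decoupled process.** Use the same initial point and Brownian motion $(W^1,W^2)$ as the base run $X=(z,y)$. Define
$$dz^0=(m-z^0)\,du+\sqrt2\,dW^1,\qquad dy^0=-my^0du+\sqrt2\,dW^2.$$
These two processes are independent. We have $z_u^0=m(1-e^{-u})+\xi_u$, where $\xi$ is a stationary Ornstein–Uhlenbeck process of unit variance that does not depend on $m$. The variable $\sqrt m\,y_u^0$ is a centered Gaussian of variance $1+(m-1)e^{-2mu}$.

Let $S_0$ and $S_1$ be the first times at which $z^0$ reaches $z_*$ and $z_*+2\kappa$. The process $\xi$ is continuous on $[0,2]$, where the deterministic part of $z^0$ has slope at least $me^{-2}$. So both times are $1+O(1/m)$ almost surely, and
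$$m(S_0-1)\to-e\xi_1,\qquad m(S_1-S_0)\to2e\kappa. \tag{5}$$

Let $\bar y$ equal $y^0$ until $S_1$. Afterwards, let it solve $d\bar y=-U'(\bar y)du+\sqrt2\,dW^2$, where $U(y)=\frac m2y^2+m^2\phi(\sqrt m\,y/\kappa)$. Consider three events:

- $E_1$: $z^0_0<z_*$, $|z^0|\le2m$ on $[0,T]$, and $z^0\ge z_*+\kappa$ on $[S_1,T]$.
- $E_2$: $\sqrt m\,|y^0|>2\kappa$ on $[S_0,S_1]$.
- $E_3$: $|\bar y|<\sqrt m$ on $[0,T]$, and $\bar y\ne0$ on $[S_1,T]$.

On their intersection, the barrier exerts no force on $(z^0,\bar y)$ before $S_1$. After $S_1$ we have $\chi=1$ and $\chi'=0$. So $(z^0,\bar y)$ solves (1) on $[0,T]$, and it equals $X$ by pathwise uniqueness. In particular, $\mathrm{sign}(y_T)=\mathrm{sign}(y^0_{S_0})$.

**Step 3: Each event fails with negligible probability.** For $E_1$, a Gaussian tail bound on each unit interval gives
$$\mathbb P\Big[\sup_{u\le T}|\xi_u|>m/20\Big]\le C(1+T)e^{-cm^2}\to0.$$
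Outside this event, $|z^0|\le2m$, and $z^0$ stays above $0.8m$ once it has reached $0.9m$. Below $0.9m$ the drift is at least $m/10$, so $e^{-mz^0/10}$ is a supermartingale there. The probability of falling from $z_*+2\kappa$ to $z_*+\kappa$ before reaching $0.9m$ is thus at most $e^{-\kappa m/10}$.

For $E_2$, condition on $z^0$. On the time scale $mu$, the process $\sqrt m\,y^0$ is a unit-rate Ornstein–Uhlenbeck process whose law at $S_0$ tends to $\mathcal N(0,1)$. By (5), it must avoid $[-2\kappa,2\kappa]$ for a time $2e\kappa+o(1)$. This fails with negligible probability.

For $E_3$, first note that $|y^0|<\sqrt m$ on $[0,2]$ with probability tending to 1. Let $\nu\propto e^{-U}$. It is within $O(\kappa)$ of $\mathcal N(0,1/m)$ in total variation. So, given $z^0$, the law of $\bar y_{S_1}$ is within a negligible distance of $\nu$, and it suffices to treat a stationary start. Let
$$f(y)=\phi(2\sqrt m\,y/\kappa)+1-\phi(2y/\sqrt m).$$
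This non-negative function equals 1 at $0$ and on $\{|y|\ge\sqrt m\}$, and it is supported where $U\ge m^2/8$. By Dynkin's formula, the stationary process meets $\{0\}\cup\{|y|\ge\sqrt m\}$ within time $T$ with probability at most
$$\nu(f)+T\,\nu(|f''-U'f'|)\le(1+T)\,\mathrm{poly}(m)\,e^{-m^2/8}\to0 .$$

These comparisons also show that, uniformly over $u\in[\frac12,1]$, the law of $\sqrt m\,y_u$ is within a negligible total variation distance of $\mathcal N(0,1)$.

**Step 4: The final sign depends on the noise in a short interval.** Let $g=\mathrm{sign}(y_T)$, let $I_0=[1-1/m,1]$, and let $G=\sqrt m\,(W_1^2-W^2_{1-1/m})$.

Given $z^0$, the pair $(G,\sqrt m\,y^0_{S_0})$ is centered Gaussian with non-negative covariance. If $1\le S_0\le1+1/m$, the covariance is
$$\sqrt2\,m\int_{I_0}e^{-m(S_0-u)}du\ge\sqrt2\,e^{-2}.$$
By (5), this event has probability tending to $\mathbb P[-1/e\le\xi_1\le0]>0$. The conditional expectation of $G\,\mathrm{sign}(y^0_{S_0})$ is $\sqrt{2/\pi}$ times the correlation of the pair. Hence $\mathbb E[G\,\mathrm{sign}(y^0_{S_0})]\ge c_0$ for large $m$, where $c_0>0$ is absolute.

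For a set of times $I$, put $\Xi_I=\int_I\phi(\kappa\sqrt m\,y_u)\,dW_u^2$. By Itô's isometry,
$$\mathbb E(\sqrt m\,\Xi_{I_0}-G)^2\le\sup_{u\in I_0}\mathbb P\big[\sqrt m\,|y_u|>1/\kappa\big],$$
which is negligible. So is $\mathbb P[g\ne\mathrm{sign}(y^0_{S_0})]$. We can therefore fix $\kappa$ such that $\mathbb E[g\,\Xi_{I_0}]\ge c_0/(2\sqrt m)$ for all large $m$.

Now fix $C_1$ so large that $s\le1/\sqrt{\log B}$ implies $\sqrt{2s}\le c_0/(4\sqrt m)$. Cut $I_0$ at the multiples of $s$. The incomplete end pieces have total length at most $2s$, so they contribute at most $\sqrt{2s}$. There are at most $1/(ms)$ complete pieces. One of them, $I=[a,a+s]$, therefore satisfies
$$\mathbb E[g\,\Xi_I]\ge\tfrac14c_0\,s\sqrt m. \tag{6}$$

**Step 5: The visit.** Replace one copy of $x_0$ by $x_1$ during $I$, and let $\alpha=m^{5/2}/(\sqrt2\,n)$. The density process satisfies $dZ_u=\alpha Z_u\phi(\kappa\sqrt m\,y_u)\,dW_u^2$ on $I$. Thus
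$$Z-1=\alpha\,\Xi_I+Q,\qquad Q=\alpha\int_I(Z_u-1)\,\phi(\kappa\sqrt m\,y_u)\,dW_u^2 .$$
If $\alpha^2s\le1$, then $\mathbb EQ^2\le\alpha^2s(e^{\alpha^2s}-1)\le2(\alpha^2s)^2$. Also, $Q$ is $\mathcal F_{a+s}$-measurable and $\mathbb E[Q\mid\mathcal F_a]=0$. By Theorem 5.1(1.),
$$|\mathbb E[gQ]|=|\mathbb E[(M_{a+s}-M_a)Q]|\le C\alpha^2s\sqrt{sm}.$$
Combining this with (6),
$$2\,\mathrm{TV}(X_T,X_T')\ge\mathbb E[g(Z-1)]\ge\sqrt{\alpha^2s\cdot sm}\,\Big(\frac{c_0}4-C\sqrt{\alpha^2s}\Big).$$
Finally, $\alpha^2s$ is a constant multiple of $\rho$, the parameter $m$ is a constant multiple of $\sqrt{\log B}$, and $T=B^{c_1/C_1}$. Taking $\rho_0$ small completes the proof. ∎

## C Proofs for Section 4

*Proof of Theorem 4.1.* Since $Z$ is $\mathcal F_{a+s}$-measurable and $\mathbb E[Z\mid\mathcal F_a]=1$,
$$\mathbb Eg(X_T')-\mathbb Eg(X_T)=\mathbb E[(Z-1)M_{a+s}]=\mathbb E[(Z-1)(M_{a+s}-M_a)].$$
Apply the Cauchy–Schwarz inequality and (3). For Noisy-GD, apply (2) to both runs. ∎

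*Proof of Theorem 4.2.* Let $\Lambda$ be the density of the law of $\Theta_T'$ with respect to the law of $\Theta_T$. Expectations below are under the latter. The density $\Lambda$ is a conditional expectation of the path density, so it satisfies (3) by Jensen's inequality. Hence $\Lambda$, $1/\Lambda$ and $Y=(\Lambda-1)/\sqrt\rho$ have $k$th moments bounded in terms of $k$ alone.

Let $g$ be $Y$ clipped to $[-1,1]$, and let $\hat v=\mathbb Eg^2$. For $k\in\{q,1-q\}$, Taylor's theorem and the inequality $Y^2\le g^2(1+Y^2)$ give
$$\mathbb E\Lambda^k-1=\mathbb E[\Lambda^k-1-k(\Lambda-1)]\le C\rho\,\mathbb E\big[g^2(1+Y^2)(\Lambda^{q+1}+\Lambda^{-q-1})\big].$$
These two values of $k$ give the two directions of the Rényi divergence. By Hölder's inequality and $|g|\le1$,
$$\bar{\mathrm R}_q(\Theta_T,\Theta_T')\le C\rho\,\hat v^{\,1-\gamma/2}. \tag{7}$$

To bound $\hat v$, use $g$ as a test. Since $Yg\ge g^2$, Theorem 4.1 and (2) give
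$$\sqrt\rho\,\hat v\le\mathbb E[(\Lambda-1)g]\le4\zeta+C\sqrt{\rho\,\mathrm{Ret}(g)}.$$
Thus $\hat v\le4\delta+C\sqrt{\mathrm{Ret}(g)}$. In case (1.), this gives $\hat v\le C\sqrt\delta$.

In case (2.), suppose $\hat v\ge8\delta$. By (2), $v(g)\le\hat v+\zeta\le2\hat v$. The function $x\log(e/x)$ increases on $(0,1]$, so $\mathrm{Ret}(g)\le2A\delta\,\hat v\log(e/\delta)$. It follows that $\hat v\le C\delta\log(e/\delta)$, which also holds if $\hat v<8\delta$. Substituting in (7) proves both claims. ∎

## D Proofs for Section 5

### D.1 Proofs for Subsection 5.1

The following lemma holds for every reversible continuous-time Markov process.

**Lemma D.1.** Let $(P_t)$ be a symmetric Markov semigroup on a probability space with measure $\pi$. Let $h$ be a probability density with $h\le K$, and let $|g|\le1$. Define
$$\psi(u)=\int P_uh\,(P_{T-u}g)^2\,d\pi,\qquad v=\psi(T),\qquad p=2+\log K.$$
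Then for $0<u<T$,
$$\psi'(u)\le\frac{2\sqrt p}{\min\{u,T-u\}}\min\Big\{e,\ 4v\Big\lceil\log_2\frac ev\Big\rceil\Big\},\qquad\|\partial_uP_uh\|_{L^1(\pi)}\le\frac{2e\sqrt p}u .$$

*Proof.* Let $w=\min\{u,T-u\}$ and $R=w/(2\sqrt p)$. On the disc $|z-u|\le R$, both $z$ and $T-z$ have real part at least $w/2$. Their imaginary parts are at most $R<\frac2{\sqrt{2p}}\cdot\frac w2$ in absolute value.

By Theorem A.2, $P_z$ is an analytic family of contractions of $L^{p'}$ on this disc, and $P_{T-z}$ is such a family on $L^{2p}$. So $\psi$ extends analytically to the disc. Since $\int h^{p'}d\pi\le K^{p'-1}$, Hölder's inequality gives
$$|\psi(z)|\le\|h\|_{p'}\|g\|_{2p}^2\le K^{1/p}\le e .$$
Cauchy's estimate yields $\psi'(u)\le e/R$. The same estimate for $P_zh$ in $L^{p'}$, on the disc of radius $u/(2\sqrt p)$, yields the bound on $\partial_uP_uh$.

By Jensen's inequality, $0\le\psi\le v$ on $[0,T]$, so we may assume $v>0$. Let $Q$ be the Taylor polynomial of $\psi$ at $u$ of degree $k=\lceil\log_2(e/v)\rceil$. The $j$th Taylor coefficient is at most $eR^{-j}$ in absolute value. On $[u-R/2,u+R/2]$ we therefore have $|\psi-Q|\le e2^{-k}\le v$, and so $|Q|\le2v$. Bernstein's inequality for polynomials, at the midpoint of this interval, gives
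$$\psi'(u)=Q'(u)\le\frac{k\cdot2v}{R/2}=\frac{4kv}R.\qquad∎$$

*Proof of Theorem 5.1.* In a quiet visit the base run is time-homogeneous on $[0,T]$. Hence $\mathbb EM_u^2=\psi(u)$ with $h=h_0$, and $\psi(T)=v(g)$. By orthogonality of martingale increments,
$$\mathrm{Ret}(g)=\psi(a+s)-\psi(a).$$
Apply Lemma D.1 with $K=\sqrt B$, so that $p\le\frac52\log B$. For $u\in[a,a+s]$ we have $\min\{u,T-u\}\ge\min\{a,t\}$. Integrating over this interval and using $2e\sqrt{5/2}<9$ proves (1.).

Part (2.) follows from Theorem 4.1. The step size in (3.) ensures $\zeta\le\delta\sqrt\rho$, so (3.) follows from Theorem 4.2(2.). ∎

### D.2 Proofs for Subsection 5.2

*Proof of Theorem 5.2.* We compare the base run with an auxiliary diffusion that starts in equilibrium, one dyadic time scale at a time.

**Step 1: The auxiliary diffusion.** Choose $b\in(a-s,a)$, not an edit time, with $I_b\le\Sigma/s$. Put $h=h_b$.

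The function $h$ is bounded above and away from zero. It is also Lipschitz. Indeed, $h_0$ is Lipschitz, each edit multiplies the density by a bounded Lipschitz function, and each semigroup preserves Lipschitz functions by synchronous coupling. By parabolic regularity, $h$ is $C^2$. So $\nabla\log h$ is bounded and locally Lipschitz.

On $[b,a+w]$, let $\tilde{\mathbb P}$ be the law of the diffusion that starts from $\mu_b$ and has the additional drift $\nabla\log h$. Write $\tilde P_{u,u'}$ for its transition operators and $\tilde\mu_u$ for its marginals. Write $P_{u,u'}$ for the transition operators of the base run.

Between edits, the auxiliary diffusion is reversible with respect to the finite measure $\nu_u=h\pi_u$, and $\nu_b=\mu_b$. Each replacement changes $\nu_u$ by a factor in $[B^{-1/n},B^{1/n}]$, and there are at most $n/\log B$ replacements. Between edits, bounds on $d\tilde\mu_u/d\nu_u$ are preserved. Hence
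$$e^{-1}\nu_u\le\tilde\mu_u\le e\,\nu_u\le e^2\mu_b. \tag{8}$$
In particular,
$$\tilde{\mathbb E}\|\nabla\log h(X_u)\|^2\le e^2\,\Sigma/s\qquad\text{for all }u\in[b,a+w]. \tag{9}$$

**Step 2: The auxiliary diffusion forgets at the convex rate.** Let $H=\lfloor\log_2(w/s)\rfloor$, and let $t_j=a+2^js$ for $0\le j\le H$. Define a seminorm on bounded functions by
$$\|f\|_*^2=\tilde{\mathbb E}\big[(f(X_{t_0})-\tilde P_{a,t_0}f(X_a))^2\big].$$
We claim that
$$\|\tilde P_{t_0,t_j}f\|_*^2\le e^3\,2^{-j}\,\tilde{\mathbb E}f(X_{t_j})^2. \tag{10}$$

Put $f_u=\tilde P_{u,t_j}f$ and $\mathcal E(u)=\int\|\nabla f_u\|^2d\nu_u$. Between edits, $\mathcal E$ is non-decreasing in $u$. At a replacement it changes by a factor in $[B^{-1/n},B^{1/n}]$. Hence $\mathcal E(u)\le e\,\mathcal E(u')$ for $u\le u'<t_j$.

By Itô's isometry, the second moment of the $\tilde{\mathbb P}$-martingale $f_u(X_u)$ grows at rate $2\int\|\nabla f_u\|^2d\tilde\mu_u$. By (8), this rate at any time is at most $e^3$ times the rate at any later time.

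Split $[a,t_j]$ into $2^j$ intervals of length $s$. The growth on the first interval is the left side of (10). The total growth is at most $\tilde{\mathbb E}f(X_{t_j})^2$. This proves (10).

**Step 3: Comparison across scales.** Fix a test $g$, and let $G_u=P_{u,T}\,g$, so that $|G_u|\le1$. Put
$$\Delta_j=(P_{t_j,t_{j+1}}-\tilde P_{t_j,t_{j+1}})G_{t_{j+1}}.$$
Telescoping gives
$$G_{t_0}=\tilde P_{t_0,t_H}G_{t_H}+\sum_{j=0}^{H-1}\tilde P_{t_0,t_j}\Delta_j .$$
By Pinsker's inequality and Girsanov's theorem,
$$\Delta_j(x)^2\le\frac12\,\tilde{\mathbb E}\Big[\int_{t_j}^{t_{j+1}}\|\nabla\log h(X_u)\|^2du\ \Big|\ X_{t_j}=x\Big].$$
So (9) gives $\tilde{\mathbb E}\Delta_j(X_{t_j})^2\le\frac12e^2\,2^j\,\Sigma$. Applying (10) to each term,
$$\|G_{t_0}\|_*\le C\big(2^{-H/2}+H\sqrt\Sigma\big). \tag{11}$$

**Step 4: Returning to the base run.** Let $F=G_{t_0}(X_{t_0})-\tilde P_{a,t_0}G_{t_0}(X_a)$, so that $|F|\le2$. In the base run, $M_{a+s}=G_{t_0}(X_{t_0})$, and $M_a$ is its best $\mathcal F_a$-measurable predictor. Hence $\mathrm{Ret}(g)\le\mathbb EF^2$.

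On $[b,t_0]$, both path laws start from $\mu_b$. By (9),
$$\int\big(\sqrt{d\mathbb P}-\sqrt{d\tilde{\mathbb P}}\big)^2\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le\tfrac12e^2\,\Sigma .$$
The triangle inequality in $L^2$ now gives $\sqrt{\mathbb EF^2}\le\|G_{t_0}\|_*+C\sqrt\Sigma$. Combine this with (11), using $2^{-H}\le2s/w$ and $H+1\le\log_2(2w/s)$. ∎

*Proof of Corollary 5.3.* **(1.)** For $u<a$ we have $h_u=P_uh_0$ and $|\log h_u|\le\frac12\log B$. By Lemma D.1,
$$I_u=-\int(\partial_uh_u)\log h_u\,d\pi\le\frac{C\log^{3/2}B}u .$$
Since $a-s\ge a/2$, it follows that $\Sigma\le Cs\log^{3/2}(B)/a$. Apply Theorem 5.2 with $w=t$.

**(2.)** The interval $[u_j-k\tau,\,u_j+N\tau]$ contains at most $(N+k+1)r\le2Nr\le n/\log B$ replacements. Let $\Sigma_j$ be the dissipation on $[u_j-k\tau,u_j]$. Theorem 5.2 with $w=N\tau$ gives
$$\mathrm{Ret}_j\le C\Big(\frac kN+\Sigma_j\log^2\frac{2N}k\Big).$$
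Almost every time lies in at most $k$ of the intervals $[u_j-k\tau,u_j]$. Also, $k\le n/(2r)\le J/2$. By (4),
$$\sum_{j=k+1}^{k+J}\Sigma_j\le k\Big(\frac12+\frac{(k+J)r}n\Big)\log B\le\frac{2kJr\log B}n\le\frac{kJ}N .$$
Averaging over $j$ proves the claim. ∎
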